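\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{Span}

\begin{document}

\title{A Spectral Bound for Quasi-Twisted Codes with Varying Eigenvectors}
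\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized spectral bound, due to Luo, Ezerman, Ling and \"Ozkaya for quasi-cyclic codes and to \"Ozkaya for quasi-twisted codes, relies on eigenvectors that are common to many eigenvalues. For $\lambda$-quasi-twisted codes of length $m\ell$ over $\Fq$ with $\gcd(m,q)=1$, we prove a bound in which the eigenvectors may vary. They need only satisfy a linear recurrence whose matrix is polynomial in the eigenvalue and nonsingular at the roots of $x^m-\lambda$. The earlier bound follows by taking the identity matrix. Over suitable fields, the underlying inequality is attained by recurrences of order two and of every positive degree. For every $q$ and $\lambda$ and infinitely many $m$, we construct codes of length $2m$ for which the new bound is of order $(m/\log m)^{1/4}$. On these codes, any bound that depends only on the eigenvalues, the eigencodes, the dimensions of the common eigenspaces and the equivalence classes of the constituents is at most $2$.
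\end{abstract}

\maketitle
\pagestyle{plain}

\section{Introduction}

The BCH bound and its successors estimate the minimum distance of a cyclic or constacyclic code from the position of its zeros. For quasi-cyclic (QC) and quasi-twisted (QT) codes, the zeros are replaced by eigenvalues, each of which carries a space of eigenvectors. A distance bound for these codes must therefore take into account how the eigenspaces of different eigenvalues are related.

Two classical estimates are due to Jensen \cite{J} and Lally \cite{L}. The spectral method of Semenov and Trifonov \cite{ST} intersects the eigenspaces of consecutive eigenvalues and yields a BCH-like bound. Zeh and Ling \cite{ZL} obtained its Hartmann--Tzeng version, and Ezerman et al.\ \cite{ELLOT} showed that any defining set bound can be used. Luo et al.\ \cite{LELO} combined several defining set bounds for QC codes, and \"Ozkaya \cite{O} proved the corresponding result for QT codes. Recently, Abdukhalikov, Ho and Shat \cite{AHS} gave a block-support bound for one-generator QC codes, which refines the Jensen bound for balanced codes.

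The spectral bounds just listed all need common eigenvectors. If no two eigenvalues share an eigenvector, then they cannot exceed $2$. An older idea of Tanner \cite{T} (see also \cite{DR}) avoids this requirement when the parity checks form a coordinatewise geometric progression. Related arguments use the powers of a constant matrix \cite{BCQ} or an auxiliary cyclic code \cite{ZL2}.

In this paper we consider $\lambda$-QT codes of length $m\ell$ over $\Fq$, where $\gcd(m,q)=1$, and we allow the eigenvectors of consecutive eigenvalues $\beta_k$ to obey a recurrence
\[
\mathbf{v}_{k+1}=A(\beta_k)\mathbf{v}_k .
\]
Here $A(x)$ is any polynomial matrix that is nonsingular at the roots of $x^m-\lambda$. We show that a codeword of small weight satisfies all the parity checks produced by the recurrence as soon as it satisfies sufficiently many consecutive ones (Proposition \ref{key}). The resulting bound, Theorem \ref{main}, contains the bounds of \cite{LELO,O}. To see its shape, suppose that $A(x)$ is diagonal of degree at most $\mu$ and carries $t$ eigenvectors through $N$ consecutive eigenvalues. Under the nondegeneracy conditions of Corollary \ref{diag}, the minimum distance $d$ satisfies
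\[
d+\frac{\mu}{t}\,T_\ell(d)\geq N+1,
\]
where $T_\ell(d)\leq (1-1/\ell)d^2/2$ is the number of edges of the $\ell$-partite Tur\'an graph on $d$ vertices. For $\mu=0$ this is essentially Tanner's bound, and for $\mu>0$ it is a square-root bound. The improvement over \cite{LELO,O} is unbounded over every fixed field, already for $\ell=2$, and it cannot be obtained by any other use of the eigencodes and the defining set bounds (Theorem \ref{gap}).

The proof counts the zeros of a Casoratian, the difference analogue of a Wronskian. This technique is familiar from Shidlovskii's lemma and its $q$-analogues (see \cite{DV2}), and from the folded Wronskians of Guruswami and Kopparty \cite{GK}. The passage through a decreasing chain of codes follows \cite{LELO}.

Section \ref{basics} fixes the notation and recalls the earlier bounds. The new bound is proven in Section \ref{bound sect}. Section \ref{res sect} treats its sharpness and compares it with the earlier bounds. No result depends on machine computation.

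\section{Background}\label{basics}

Let $\K$ be an algebraic closure of the finite field $\Fq$. We fix $\lambda\in\Fq^*$ and an integer $m\geq2$ with $\gcd(m,q)=1$. The Hamming weight is denoted by $\wt$ and the minimum distance of a code $C$ by $d(C)$. We set $\min\emptyset=\infty$, so that the zero code has distance $\infty$.

\subsection{Constacyclic codes}\hfill

Let $R=\Fq[x]/\langle x^m-\lambda\rangle$, with its elements represented by polynomials of degree less than $m$. The ideals of $R$ are the $\lambda$-constacyclic codes of length $m$. Let $\Omega\subseteq\K$ be the set of roots of $x^m-\lambda$. Given $\alpha\in\Omega$ and a primitive $m^{\rm th}$ root of unity $\xi$, we write
\[
\beta_k:=\alpha\xi^k\qquad(k\in\Z),
\]
so that $\Omega=\{\beta_0,\ldots,\beta_{m-1}\}$. For $P\subseteq\Omega$, let $D_P\subseteq\K^m$ consist of the polynomials of degree less than $m$ that vanish on $P$. Its minimum distance does not change if $\K$ is replaced by $\Fq(\Omega)$. A \emph{defining set bound} is a pair $(P,d_P)$ with $1\leq d_P\leq d(D_P)$. The basic example is the BCH bound: a nonzero polynomial of degree less than $m$ that vanishes at $\beta_k,\ldots,\beta_{k+w-1}$ has weight greater than $w$.

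\subsection{Quasi-twisted codes}\hfill

A \emph{$\lambda$-QT code} of length $m\ell$ is an $R$-submodule $C\subseteq R^\ell$. We do not require the index $\ell$ to be minimal. A word $\bc$ is an $m\times\ell$ array with rows $\bc_0,\ldots,\bc_{m-1}\in\Fq^\ell$ and columns $c_0(x),\ldots,c_{\ell-1}(x)\in R$, that is,
\[
\bc(x)=\sum_{i=0}^{m-1}x^i\bc_i=(c_0(x),\ldots,c_{\ell-1}(x)).
\]
We denote by $\Row(C)\subseteq\Fq^\ell$ the span of all rows of all codewords.

For $\beta\in\Omega$, the \emph{constituent} of $C$ at $\beta$ is the linear code $\{\bc(\beta):\bc\in C\}$ over $\Fq(\beta)$. By the Chinese Remainder Theorem, $C$ is isomorphic to the direct sum of its constituents, one for each conjugacy class in $\Omega$, and these can be prescribed freely (see \cite{Y}). Let $C_1,\ldots,C_r$ be the nonzero constituents, ordered by increasing distance, and let $\Theta_1,\ldots,\Theta_r$ be the corresponding minimal ideals of $R$. The Jensen bound \cite{J} reads
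\[
d(C)\geq d_J:=\min_{1\leq i\leq r}d(C_i)\,d(\Theta_1\oplus\cdots\oplus\Theta_i).
\]

\subsection{Spectral theory for QT codes}\hfill

We write eigenvectors as columns. The \emph{eigenspace} of $C$ at $\beta\in\Omega$ is
\[
\V_\beta:=\{\mathbf{v}\in\K^\ell:\bc(\beta)\mathbf{v}=0\text{ for all }\bc\in C\},
\]
and $\beta$ is an \emph{eigenvalue} if $\V_\beta\neq\{\mathbf 0\}$. Up to extension of scalars, $\V_\beta$ is the null space of the generator polynomial matrix evaluated at $\beta$, as in \cite{ST,O}. The space $\V_{\beta^q}$ is the image of $\V_\beta$ under the coordinatewise $q^{\rm th}$ power map. Conversely, choose one $\beta$ in each conjugacy class and a space spanned by vectors over $\Fq(\beta)$. Then exactly one $\lambda$-QT code has these eigenspaces. It consists of all words satisfying the checks $\bc(\beta)\mathbf v=0$, and its dimension is $m\ell-\sum_{\beta\in\Omega}\dim\V_\beta$.

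The \emph{common eigenspace} and the \emph{eigencode} of $P\subseteq\Omega$ are
\[
\V_P:=\bigcap_{\beta\in P}\V_\beta,\qquad \CC_P:=\{\bu\in\Fq^\ell:\bu\mathbf{v}=0\text{ for all }\mathbf{v}\in\V_P\}.
\]
The generalized spectral bound is the following. Its QC case is \cite[Theorem 3]{LELO}.

\begin{thm}[{\cite[Theorem 3.7]{O}}]\label{old}
Let $P_1,\ldots,P_s$ be sets of eigenvalues of a $\lambda$-QT code $C$, with defining set bounds $d_{P_1}\geq\cdots\geq d_{P_s}$. Then
\[
d(C)\geq\min\Big\{d_{P_1},\ d_{P_2}\,d(\CC_{P_1}),\ \ldots,\ d_{P_s}\,d\Big(\bigcap_{i=1}^{s-1}\CC_{P_i}\Big),\ d\Big(\bigcap_{i=1}^{s}\CC_{P_i}\Big)\Big\}.
\]
\end{thm}

We write $d_{Spec}$ for the largest value of this estimate over all $s$ and all defining set bounds.

\section{Spectral bound with varying eigenvectors}\label{bound sect}

We first introduce the objects that replace the common eigenspace and the eigencode.

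\begin{defn}\label{rec}
A \emph{recurrence} $S$ of \emph{order} $L\geq1$ and \emph{degree} $\mu\geq0$ consists of a choice of $\alpha$ and $\xi$, together with
\begin{itemize}
\item[i.] an $L\times L$ matrix $A(x)=A_0+A_1x+\cdots+A_\mu x^\mu$ over $\K[x]$ such that $\det A(\beta)\neq0$ for all $\beta\in\Omega$,
\item[ii.] $L\times t$ matrices $Y_k$ over $\K$, for some $t\geq 1$, such that $Y_{k+1}=A(\beta_k)Y_k$ for all $k\in\Z$,
\item[iii.] an $\ell\times L$ matrix $U$ over $\K$.
\end{itemize}
A set $J\subseteq\Z$ is an \emph{index set} of $S$ for a $\lambda$-QT code $C$ if the columns of $UY_k$ lie in $\V_{\beta_k}$ for every $k\in J$.
\end{defn}

The main case is $L=\ell$ and $U=I_\ell$. Other choices of $U$ allow recurrences with more than two terms. Note that $Y_0$ determines the sequence $(Y_k)$, which need not be periodic.

For $\bu\in\Fq^\ell$, let $\langle\bu\rangle$ be the smallest subspace of $\K^L$ that contains $\bu U$ and is closed under right multiplication by $A_0,\ldots,A_\mu$. The \emph{$S$-weight} of a row $\bu$ and of a word $\bc\in R^\ell$ are
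\[
\|\bu\|:=\dim\langle\bu\rangle\leq L,\qquad \|\bc\|:=\sum_{i=0}^{m-1}\|\bc_i\|.
\]
Going once around $\Omega$ gives $Y_{k+m}=\Psi(\beta_k)Y_k$, where
\[
\Psi(x):=A(\xi^{m-1}x)\cdots A(\xi x)A(x).
\]
This matrix is the curvature of the difference equation, in the sense of \cite{DV1}. Let $\mathcal Z$ be the set of matrices over $\K[x]$ that are $\K(x)$-linear combinations of $I_L,\Psi,\Psi^2,\ldots$.

\begin{defn}
The \emph{syndrome rank} of $\bc\in R^\ell$ is
\[
\rho(\bc):=\dim\Span_\K\{\bc(\beta_k)\,U Z(\beta_k)Y_k:\ k\in\Z,\ Z\in\mathcal Z\}\leq t.
\]
The \emph{eigencode} of $S$ is $\E(S):=\{\bc\in R^\ell:\rho(\bc)=0\}$.
\end{defn}

Each equation defining $\E(S)$ is linear in a single value $\bc(\beta_k)$, so $\E(S)$ is again a $\lambda$-QT code.

\begin{rem}\label{stationary}
Let $P$ be a set of eigenvalues of $C$. Take $A=Y_k=I_t$, and let the $t$ columns of $U$ span $\V_P$. Then $\{k:\beta_k\in P\}$ is an index set. We have $\|\bu\|=0$ for $\bu\in\CC_P$ and $\|\bu\|=1$ otherwise. Since $\bc(x)U$ has degree less than $m$, it vanishes on $\Omega$ only if it is zero. Hence $\E(S)$ consists of the words whose rows all lie in $\CC_P$. We call $S$ the \emph{stationary recurrence} of $P$.
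\end{rem}

For $J\subseteq\Z$ and $w\geq1$, we put
\begin{align*}
N_w(J)&:=\big|\{\beta_k:\ k,k+1,\ldots,k+w-1\in J\}\big|,\\
T_L(w)&:=\binom w2-\sum_{i\geq1}\max\{0,w-iL\}.
\end{align*}
The number $T_L(w)$ counts the pairs $0\leq i<j<w$ with $i\not\equiv j \pmod L$. Thus $T_L$ is nondecreasing, $T_1(w)=0$, $T_2(w)=\lfloor w^2/4\rfloor$ and $T_L(w)\leq(1-1/L)w^2/2$. Clearly $N_w(J)$ is nonincreasing in $w$.

We use Forney's theorem on minimal bases \cite{F}. It states that every $n$-dimensional subspace of $\K(x)^r$ has a basis of polynomial vectors, forming the rows of a matrix $Q(x)$ and having degrees $\nu_1,\ldots,\nu_n\geq0$, with the following properties.
\begin{itemize}
\item[(F1)] $Q(\gamma)$ has rank $n$ for every $\gamma\in\K$.
\item[(F2)] If $\mathbf p\in\K(x)^n$ and $\mathbf pQ$ is polynomial of degree at most $e$, then each $p_j$ is a polynomial of degree at most $e-\nu_j$.
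\end{itemize}
A polynomial with a negative degree bound is understood to be zero.

Given a recurrence $S$, we set $\widehat A:=\diag(A,\xi A,\ldots,\xi^{m-1}A)$ and define an operator on row vectors $\bg\in\K(x)^{mL}$ by
\[
(\tau\bg)(x):=\bg(\xi x)\widehat A(x).
\]

\begin{lem}\label{casorati}
Let $\bff\in\K^{mL}$ be a nonzero constant vector and let $\M$ be the $\K(x)$-span of $\bff,\tau\bff,\tau^2\bff,\ldots$. Let $n=\dim\M$ and let $Q$ be a minimal basis of $\M$.
\begin{itemize}
\item[i.] We have $Q(\xi x)\widehat A(x)=B(x)Q(x)$ for a polynomial matrix $B$ that is nonsingular at every point of $\Omega$.
\item[ii.] We have $\tau^i\bff=\bb_iQ$ with $\bb_i\in\K[x]^n$. The determinant $W$ of the matrix with rows $\bb_0,\ldots,\bb_{n-1}$ is nonzero and has at most $\mu T_L(n)$ zeros in $\Omega$, counted with multiplicity.
\end{itemize}
\end{lem}

\begin{proof}
i. The operator $\tau$ is additive and satisfies $\tau(p\bg)=p(\xi x)\tau\bg$ for $p\in\K(x)$, so $\tau\M\subseteq\M$. It sends the $i^{\rm th}$ row of $Q$ to a polynomial vector of degree at most $\nu_i+\mu$. By (F2), the matrix $B$ exists and
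\begin{equation}\label{degB}
\deg B_{ij}\leq\nu_i-\nu_j+\mu.
\end{equation}
For $\beta\in\Omega$, the matrix $Q(\xi\beta)\widehat A(\beta)$ has rank $n$ by (F1). Hence $B(\beta)$ is nonsingular.

ii. If $\tau^i\bff$ lies in the span of its predecessors, then this span is stable under $\tau$ and equals $\M$. Therefore $\bff,\ldots,\tau^{n-1}\bff$ is a basis of $\M$, and $W\neq0$. The vector $\tau^i\bff$ is polynomial of degree at most $i\mu$. By (F2) and part i, the vector $\bb_i=(b_{i1},\ldots,b_{in})$ is polynomial and
\begin{equation}\label{degb}
\deg b_{ij}\leq i\mu-\nu_j,\qquad \bb_{i+1}(x)=\bb_i(\xi x)B(x).
\end{equation}
Thus $\deg W\leq\mu\binom n2$. We shall show that part of this degree is taken up by zeros outside $\Omega$, possibly at infinity.

Let $a=\det A$, so that $\deg a\leq\mu L$, and let $B'=aB^{-1}$. Part i gives $B'(x)Q(\xi x)=Q(x)\cdot a\widehat A^{-1}$, where $a\widehat A^{-1}$ is polynomial of degree at most $\mu(L-1)$. The matrix $Q(\xi x)$ satisfies (F2) with the same degrees $\nu_j$. Hence $B'$ is polynomial and
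\begin{equation}\label{degBprime}
\deg B'_{ij}\leq\nu_i-\nu_j+\mu(L-1).
\end{equation}

We now pass to forms in two variables. Replace each polynomial $p$ among $a$, $B_{ij}$, $b_{ij}$, $B'_{ij}$ by $z^ep(x/z)$, where $e=\mu L$ for $a$, and $e$ is the bound in \eqref{degB}, \eqref{degb} or \eqref{degBprime} for the others. Let $\sigma$ be the substitution $(x,z)\mapsto(\xi x,z)$. The identities $BB'=aI_n$ and $\bb_{i+1}=\sigma(\bb_i)B$ remain valid, because the degrees match. Now $\Delta:=\det B$ is a nonzero form of degree $\mu n$, and $W$ is a nonzero form of degree $\mu\binom n2-\sum_j\nu_j$.

Let $1\leq j<n$. By Jacobi's identity for complementary minors, each $j\times j$ minor of $B$ equals $\pm\Delta a^{-(n-j)}$ times a minor of $B'$. Since $\K[x,z]$ has unique factorization, each $j\times j$ minor of $B$ is divisible by the form
\[
\varphi_j:=\Delta/\gcd(\Delta,a^{n-j}),\qquad\text{and}\qquad\deg\varphi_j\geq\mu\max\{0,\,n-(n-j)L\}.
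\]
Put $h_1=1$ and $h_{j+1}=\sigma(h_j)\varphi_j$. Let $W_j$ be the $j\times n$ matrix with rows $\bb_0,\ldots,\bb_{j-1}$. We claim that $h_j$ divides all $j\times j$ minors of $W_j$. This is trivial for $j=1$. Assume it for some $j<n$. The last $j$ rows of $W_{j+1}$ form the matrix $\sigma(W_j)B$, whose $j\times j$ minors are divisible by $\sigma(h_j)\varphi_j$ by the Cauchy--Binet formula. Expansion along the first row then proves the claim for $j+1$.

In particular, $h_n$ divides $W$. The form $h_n$ is a product of divisors of the forms $\sigma^i(\Delta)$. Since $\xi\Omega=\Omega$, part i shows that $h_n(\beta,1)\neq0$ for all $\beta\in\Omega$. The number of zeros of $W(x,1)$ in $\Omega$ is therefore at most
\[
\deg W-\deg h_n\leq\mu\binom n2-\mu\sum_{i=1}^{n-1}\max\{0,n-iL\}=\mu T_L(n).\qedhere
\]
\end{proof}

The next inequality takes the place of the BCH bound.

\begin{prop}\label{key}
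Let $S$ be a recurrence of order $L$ and degree $\mu$, with index set $J$ for a $\lambda$-QT code $C$. If $\bc\in C\setminus\E(S)$ and $w=\|\bc\|$, then $w\geq1$ and
\begin{equation}\label{keyineq}
\rho(\bc)\,N_w(J)\leq\mu\,T_L(w).
\end{equation}
\end{prop}

\begin{proof}
Let $\bff=(\bc_0U,\ldots,\bc_{m-1}U)$, which is nonzero because $\rho(\bc)>0$. We use the notation of Lemma \ref{casorati}. The $\K(x)$-span of $\langle\bc_0\rangle\oplus\cdots\oplus\langle\bc_{m-1}\rangle$ contains $\bff$ and is stable under $\tau$. Hence $1\leq n\leq w$.

Let $\widehat Y_k$ be the $mL\times t$ matrix obtained by stacking $Y_k,\beta_kY_k,\ldots,\beta_k^{m-1}Y_k$. Then $\widehat Y_{k+1}=\widehat A(\beta_k)\widehat Y_k$. Consequently $(\tau\bg)(\beta_k)\widehat Y_k=\bg(\beta_{k+1})\widehat Y_{k+1}$ for every polynomial vector $\bg$, and
\begin{equation}\label{shift}
(\tau^i\bff)(\beta_k)\,\widehat Y_k=\bff\,\widehat Y_{k+i}=\bc(\beta_{k+i})\,UY_{k+i}.
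\end{equation}
Put $X_k=Q(\beta_k)\widehat Y_k$. By Lemma \ref{casorati}.i, we have $X_{k+1}=B(\beta_k)X_k$ with $B(\beta_k)$ nonsingular. All the matrices $X_k$ therefore have the same row space $\mathcal X\subseteq\K^t$.

We show that $\dim\mathcal X\geq\rho(\bc)$. Since $\xi^m=1$, the operator $\tau^m$ is right multiplication by $\diag(\Psi,\ldots,\Psi)$. For $Z\in\mathcal Z$, the polynomial vector $\bff\diag(Z,\ldots,Z)$ thus lies in $\M$. By (F2) it equals $\mathbf pQ$ for a polynomial vector $\mathbf p$. Evaluating at $\beta_k$ and multiplying by $\widehat Y_k$, we get
\[
\bc(\beta_k)\,UZ(\beta_k)Y_k=\mathbf p(\beta_k)X_k\in\mathcal X,
\]
as required.

Now suppose that $k,\ldots,k+w-1\in J$. By \eqref{shift}, we have $\bb_i(\beta_k)X_k=\mathbf 0$ for $0\leq i<n$. The matrix with rows $\bb_0,\ldots,\bb_{n-1}$ therefore has nullity at least $\rho(\bc)$ at $\beta_k$. After right multiplication by a suitable constant invertible matrix, $\rho(\bc)$ of its columns are divisible by $x-\beta_k$. Hence $W$ vanishes at $\beta_k$ to order at least $\rho(\bc)$. There are $N_w(J)$ such points $\beta_k$, so Lemma \ref{casorati}.ii gives $\rho(\bc)N_w(J)\leq\mu T_L(n)\leq\mu T_L(w)$.
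\end{proof}

For a constant diagonalizable matrix $A$, any defining set bound may be used instead. The argument is in substance that of Tanner \cite{T}.

\begin{lem}\label{constant}
In the setting of Proposition \ref{key}, suppose that $A$ is constant and $A^{m'}=I_L$, where $m'$ is a multiple of $m$ coprime with $q$. Let $\zeta$ be a primitive root of unity of order $m'$, and let $D$ be the cyclic code of length $m'$ over $\K$ with zero set $\{\zeta^k:k\in J\}$. Then $\|\bc\|\geq d(D)$.
\end{lem}

\begin{proof}
Here $\Psi=A^m$ is constant, so the coefficients of each $Z\in\mathcal Z$ lie in $\K[A^m]$. Since $A^mY_k=Y_{k+m}$, the condition $\rho(\bc)>0$ implies that $\bff\widehat Y_k=\bff\widehat A^k\widehat Y_0$ is nonzero for some $k$. Choose a column $\mathbf y$ of $\widehat Y_0$ for which the sequence $\bff\widehat A^k\mathbf y$ is not identically zero.

We have $\widehat A^{m'}=I_{mL}$, so $\widehat A$ is diagonalizable and its eigenvalues are powers of $\zeta$. The vector $\bff$ lies in an invariant subspace of dimension $\|\bc\|$, so it is a sum of at most $\|\bc\|$ left eigenvectors. Thus $\bff\widehat A^k\mathbf y=p(\zeta^k)$ for a nonzero polynomial $p$ of degree less than $m'$ and weight at most $\|\bc\|$. By \eqref{shift}, we have $p\in D$.
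\end{proof}

\begin{defn}\label{threshold}
Let $S$ be a recurrence of order $L$ and degree $\mu$, with index set $J$ for $C$. A \emph{threshold} of $S$ for $C$ is a number $\delta$ of one of the following two kinds.
\begin{itemize}
\item[i.] $\delta=\min\{w\geq1:\ rN_w(J)\leq\mu T_L(w)\}$, where $r$ is a positive integer such that $\rho(\bc)\geq r$ for all $\bc\in C\setminus\E(S)$. The choice $r=1$ is always allowed.
\item[ii.] $1\leq\delta\leq d(D)$, where $A$ and $D$ are as in Lemma \ref{constant}.
\end{itemize}
\end{defn}

We can now state the main result. At each step one may use the eigenspaces of the current subcode, which contain those of the original code.

\begin{thm}\label{main}
Let $C$ be a $\lambda$-QT code of length $m\ell$ over $\Fq$, where $\gcd(m,q)=1$, and let $S_1,\ldots,S_s$ be recurrences. Put $C^{(0)}=C$ and $C^{(j)}=C^{(j-1)}\cap\E(S_j)$. For $1\leq j\leq s$, let $\delta_j$ be a threshold of $S_j$ for $C^{(j-1)}$, and let
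\[
\kappa_j:=\min\Big\{\frac{\wt(\bu)}{\|\bu\|_j}:\ \bu\in\Row(C^{(j-1)}),\ \|\bu\|_j>0\Big\},
\]
where $\|\cdot\|_j$ is the $S_j$-weight. Then
\begin{equation}\label{mainineq}
d(C)\geq\min\big\{\kappa_1\delta_1,\ \ldots,\ \kappa_s\delta_s,\ d(\Row(C^{(s)}))\big\}.
\end{equation}
\end{thm}

\begin{proof}
Let $\bc\in C$ be nonzero. If $\bc\in C^{(s)}$, then $\bc$ has a nonzero row in $\Row(C^{(s)})$, and $\wt(\bc)\geq d(\Row(C^{(s)}))$. Otherwise $\bc\in C^{(j-1)}\setminus\E(S_j)$ for some $j$. Proposition \ref{key} or Lemma \ref{constant}, applied to the $\lambda$-QT code $C^{(j-1)}$, gives $\|\bc\|_j\geq\delta_j$. All rows of $\bc$ lie in $\Row(C^{(j-1)})$, so
\[
\wt(\bc)=\sum_{i=0}^{m-1}\wt(\bc_i)\geq\kappa_j\sum_{i=0}^{m-1}\|\bc_i\|_j\geq\kappa_j\delta_j.\qedhere
\]
\end{proof}

\begin{cor}\label{contains}
For every $\lambda$-QT code, there is a choice of recurrences and thresholds for which the right-hand side of \eqref{mainineq} is at least $d_{Spec}$.
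\end{cor}

\begin{proof}
Given the data of Theorem \ref{old}, let $S_j$ be the stationary recurrence of $P_j$. Its index set for $C$ is also an index set for the subcode $C^{(j-1)}$. Take $m'=m$ and $\zeta=\xi$ in Lemma \ref{constant}. The map $p(x)\mapsto p(x/\alpha)$ preserves weights and sends $D$ onto $D_{P_j}$, so $d_{P_j}$ is a threshold. By Remark \ref{stationary}, we have $\|\bu\|_j\leq1$ and $\Row(C^{(j)})\subseteq\bigcap_{i\leq j}\CC_{P_i}$. Hence $\kappa_1\geq1$ and $\kappa_j\geq d(\bigcap_{i<j}\CC_{P_i})$ for $j>1$. Each term in \eqref{mainineq} is thus at least the corresponding term in Theorem \ref{old}.
\end{proof}

For diagonal recurrences, the bound can be stated without eigencodes.

\begin{cor}\label{diag}
Let $C$ be a nonzero $\lambda$-QT code of length $m\ell$ with minimum distance $d$. Let $a_0,\ldots,a_{\ell-1}\in\K[x]$ have degree at most $\mu$ and no zero in $\Omega$, and assume that the $\ell$ polynomials $\prod_{i=0}^{m-1}a_j(\xi^ix)$ are distinct. Let $Y_0$ be an $\ell\times t$ matrix, $1\leq t\leq\ell$, in which any $t$ rows are linearly independent, and define $Y_k$ for $k\in\Z$ by
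\[
Y_{k+1}=\diag\big(a_0(\beta_k),\ldots,a_{\ell-1}(\beta_k)\big)Y_k.
\]
If the columns of $Y_k$ lie in $\V_{\beta_k}$ for all $k\in J$, then $tN_d(J)\leq\mu T_\ell(d)$. In particular:
\begin{itemize}
\item[i.] if $J$ contains $N\leq m$ consecutive integers, then $d+\frac{\mu}{t}T_\ell(d)\geq N+1$;
\item[ii.] if $J=\Z$, then $\mu T_\ell(d)\geq tm$.
\end{itemize}
\end{cor}

\begin{proof}
Take $U=I_\ell$ and $A=\diag(a_0,\ldots,a_{\ell-1})$, and let $\bc\in C$ have weight $d$. Coordinate subspaces are invariant under diagonal matrices, so $\|\bc\|\leq d$. The matrix $\Psi$ is diagonal with distinct entries. By Lagrange interpolation over $\K(x)$, the set $\mathcal Z$ consists of all diagonal polynomial matrices. Moreover, each row of $Y_k$ is a nonzero multiple of the same row of $Y_0$. Hence the space defining $\rho(\bc)$ is spanned by the rows of $Y_0$ indexed by the nonzero columns of $\bc$.

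If $\bc$ has at least $t$ nonzero columns, then $\rho(\bc)=t$. The inequality follows from \eqref{keyineq} and the monotonicity of $N_w(J)$ and $T_\ell(w)$. If $\bc$ has fewer than $t$ nonzero columns, then $\bc(\beta_k)Y_k=\mathbf 0$ forces $\bc(\beta_k)=\mathbf 0$ for all $k\in J$. The BCH bound, applied to a nonzero column, then gives $N_d(J)=0$. Finally, $N_d(J)\geq N-d+1$ in case i, and $N_d(J)=m$ in case ii.
\end{proof}

\begin{rem}
For a given $\mu$, the conditions $A(\beta_k)\V_{\beta_k}\subseteq\V_{\beta_{k+1}}$ along a run of consecutive eigenvalues are linear in the coefficients of $A$. Candidates for recurrences with $U=I_\ell$ can therefore be found by linear algebra. We do not claim an efficient method for optimizing \eqref{mainineq}. Nor do we claim that \eqref{mainineq} is at least the Jensen bound or the block-support bound for every code.
\end{rem}

\section{Examples and comparison results}\label{res sect}

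We begin with double circulant codes. Let $q\equiv1\pmod m$ and $\lambda=\alpha=1$. Given $g=(g_0,\ldots,g_{m-1})\in(\Fq^*)^m$, extended periodically to $\Z$, let $C_g$ be the $[2m,m]_q$ code whose eigenspace at $\xi^k$ is spanned by $(1,g_k)^\top$. It is generated by $(f(x),1)$, where $f(\xi^k)=-g_k$.

All constituents of $C_g$ are $[2,1,2]$ codes, so $d_J=2$. As $f$ is a unit, the block-support bound also equals $2$, by \cite[Corollary 3.13]{AHS}. If no value occurs more than $h$ times among $g_0,\ldots,g_{m-1}$, where $h<m$, then
\begin{equation}\label{cap}
d_{Spec}\leq h+1.
\end{equation}
Indeed, let $j$ be the first index in Theorem \ref{old} with $\V_{P_j}\neq\{\mathbf 0\}$. Then $|P_j|\leq h$, and all earlier eigencodes equal $\Fq^2$. The $j^{\rm th}$ term is thus $d_{P_j}$, which is at most $h+1$ by the Singleton bound. If there is no such index, then the last term is $1$.

\begin{ex}
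Let $m$ be an odd prime and let $g_k=\xi^{k(k-1)/2}$. Each value occurs at most twice, so $d_{Spec}\leq3$. Since $g_{k+1}=\beta_kg_k$, Corollary \ref{diag}.ii applies with $(a_0,a_1)=(1,x)$ and $t=1$, and gives $d(C_g)\geq2\sqrt m$. For these particular codes, the inequality is a form of the Donoho--Stark uncertainty principle \cite{DS}. For $q=4$ and $m=3$, the code is generated by $(\xi+x+\xi x^2,\,1)$. It is the $[6,3,4]_4$ hexacode, so the estimate is sharp.
\end{ex}

\begin{ex}
Let $q$ be prime and let $g_k=k+1$ for $0\leq k<m$. These values are distinct and nonzero, so $d_{Spec}\leq2$. Take
\[
A=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad U=I_2,\qquad Y_k=\begin{pmatrix}1\\k+1\end{pmatrix}\quad(k\in\Z),
\]
and $J=\{0,\ldots,m-1\}$. The vectors $Y_k$ and $Y_{k+m}$ are independent, so $\E(S)=\{\mathbf 0\}$. Definition \ref{threshold}.i gives $\delta_1=m+1$, and $\kappa_1\geq1/2$. Theorem \ref{main} yields $d(C_g)\geq(m+1)/2$, which is linear in the length.
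\end{ex}

The next two examples use a matrix $A(x)$ with noncommuting coefficients and eigenspaces of higher dimension. In both, $\lambda$ is any element for which $\Omega\subseteq\Fq$.

\begin{ex}
Assume that $1+4\lambda\neq0$, and take $U=I_2$ and $A(x)=\left(\begin{smallmatrix}0&1\\x&1\end{smallmatrix}\right)$. Since $\Psi(\xi x)=A\Psi A^{-1}$, the trace of $\Psi$ is a polynomial in $x^m$, and its degree in $x$ is at most $m$. From $A_1^2=0$ and $A_0^2=A_0$ we see that this trace is $1$. Also $\det\Psi=-x^m$. Hence $\Psi(\alpha)$ has two distinct eigenvalues, and we can choose $Y_0\in\Fq^2$ such that $Y_0$ and $Y_m$ are independent. Then $Y_k$ and $Y_{k+m}$ are independent for all $k$, so $\E(S)=\{\mathbf 0\}$.

Let $C$ be the $[2m,m]_q$ code whose eigenspace at $\beta_k$ is spanned by $Y_k$ for $0\leq k<m$. The threshold satisfies $m-\delta_1+1\leq\delta_1^2/4$, and $\kappa_1\geq1/2$. Hence $d(C)\geq\sqrt{m+2}-1$.
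\end{ex}

\begin{ex}
Let $1\leq t<\ell$, and let $\gamma_0,\ldots,\gamma_{\ell-1}\in\Fq$ have distinct $m^{\rm th}$ powers, all different from $\lambda$. In Corollary \ref{diag}, take $a_j=x-\gamma_j$ and let $Y_0$ have the rows $(1,\gamma_j,\ldots,\gamma_j^{t-1})$. Let $C$ be the $[m\ell,m(\ell-t)]_q$ code whose eigenspace at $\beta_k$ is the column space of $Y_k$ for $0\leq k<m$. Its constituents are MDS, so $d_J=t+1$. Corollary \ref{diag}.i gives $d(C)\geq\sqrt{t^2+2t(m+1)}-t$.
\end{ex}

We now show that the quadratic term in \eqref{keyineq} cannot be lowered for $L=2$.

\begin{prop}\label{sharp}
Let $\mu\geq1$, $n\geq3$, $m=\mu\lfloor n^2/4\rfloor$ and $q\equiv1\pmod{2m}$. Then some code $C_g$ satisfies the hypotheses of Corollary \ref{diag}.ii with degree $\mu$ and $t=1$, and has minimum distance $d=n$. In particular, $\mu T_2(d)=m$.
\end{prop}

\begin{proof}
Let $a=\lfloor n/2\rfloor$, $b=\lceil n/2\rceil$ and $M=ab$, so that $m=\mu M$. Let $\eta\in\Fq$ have order $2m$, and put $\xi=\eta^2$ and $\zeta=\eta^\mu$. Then $\zeta^M=-1$. The sequence $g_k=\zeta^{k(k+M)}$ has period $M$ and satisfies $g_{k+1}=-\zeta\beta_k^\mu g_k$. Corollary \ref{diag}.ii with $(a_0,a_1)=(1,-\zeta x^\mu)$ gives $d\geq n$.

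It remains to find a nonzero codeword of weight at most $n$. Every function $h:\Z\to\Fq$ of period $m$ has the form $h(k)=p(\xi^k)$ for a unique $p\in R$. If $r\mid m$ and $h(k+r)=\pm h(k)$ with a fixed sign, then $p$ has weight at most $r$, because its exponents $i$ all satisfy $\xi^{ir}=\pm1$ with that sign. It therefore suffices to find a nonzero $h$ which has this property with $r=a$, while $g_kh(k)$ has it with $r=b$. The word given by $c_1(\xi^k)=h(k)$ and $c_0(\xi^k)=-g_kh(k)$ then lies in $C_g$ and has weight at most $a+b=n$.

If $a=b$, let $h$ be the indicator function of $a\Z$. This works because $g_{aj}=(-1)^{(a+1)j}$. If $b=a+1$, the identity $g_{i+j}=g_ig_j\zeta^{2ij}$ gives $g_k=g_{bk}\,g_{-ak}$. In this case $h(k)=g_{bk}^{-1}$ has period $a$, and $g_kh(k)=g_{-ak}$ has period $b$.
\end{proof}

Large estimates require recurrences of small degree. A smaller strict improvement holds for almost all double circulant codes of a fixed odd co-index over large fields.

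\begin{prop}
Fix an odd $m\geq3$ and let $q\equiv1\pmod m$. For all $g\in(\Fq^*)^m$ apart from a fraction $O_m(1/q)$, Corollary \ref{diag} gives $d(C_g)\geq4$, whereas $d_{Spec}\leq d_J=2$.
\end{prop}

\begin{proof}
Let $\mu=(m-1)/2$. We look for $a_0,a_1$ of degree at most $\mu$ with $a_0(0)=1$ and
\[
a_1(\beta_k)g_k=a_0(\beta_k)g_{k+1}\qquad(0\leq k<m).
\]
This is a system of $m$ linear equations in $m$ unknowns. Call $g$ good if the system has a unique solution, and this solution satisfies $a_1(0)^m\neq1$ and $a_0(\beta)a_1(\beta)\neq0$ for all $\beta\in\Omega$. By Cramer's rule, being good is equivalent to the nonvanishing of a polynomial in $g$ whose degree is bounded in terms of $m$.

This polynomial is nonzero. Indeed, for $g_k=\xi^{\mu k(k-1)/2}$ the equations say that $a_1-x^\mu a_0$ vanishes on $\Omega$. Its degree is less than $m$, so the only solution is $(a_0,a_1)=(1,x^\mu)$. By the Schwartz--Zippel lemma, all $g$ apart from a fraction $O_m(1/q)$ are good and have distinct entries.

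For such $g$, we have $d_{Spec}\leq2$ by \eqref{cap}. The two products in Corollary \ref{diag} have different constant terms. If $Y_0=(1,g_0)^\top$, then $Y_k$ is a multiple of $(1,g_k)^\top$ for all $k\in\Z$. Hence $\mu\lfloor d^2/4\rfloor\geq m>2\mu$, which forces $d\geq4$.
\end{proof}

So far the field has grown with $m$. Our last result holds over every fixed field. It also shows that the gain comes from information that the eigencodes do not contain.

\begin{thm}\label{gap}
Let $q$ be a prime power, let $\lambda\in\Fq^*$ and let $e>q$ be a prime. Put $m=(q^e-1)/(q-1)$ and $N=\lfloor\sqrt{m/e}\rfloor$. There are $\lambda$-QT codes $C,C'\subseteq R^2$ of dimension $2m-eN$ with the following properties.
\begin{itemize}
\item[i.] The two codes have the same eigenvalues. For every $P\subseteq\Omega$, they have the same eigencode $\CC_P$ and the same value of $\dim\V_P$. Their constituents at each $\beta\in\Omega$ are monomially equivalent.
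\item[ii.] $d(C')\leq2$.
\item[iii.] Theorem \ref{main}, with one recurrence of order $2$ and degree $1$, gives
\[
d(C)\geq2\sqrt{N+2}-2>2\Big(\frac{m}{\log_2(m+1)}\Big)^{1/4}-2.
\]
\end{itemize}
Consequently, any lower bound for $\lambda$-QT codes that depends only on the data in part i is at most $2$ on $C$. In particular, $d_{Spec}\leq2$ and $d_J\leq2$.
\end{thm}

\begin{proof}
We have $m\equiv1\pmod q$ and $m\equiv e\pmod{q-1}$, so $m$ is coprime with $q(q-1)$. We may therefore choose $\alpha\in\Fq^*$, and then $\beta_k^q=\beta_{qk}$. For $0<h<e$ we have $\gcd(q^h-1,q^e-1)=q-1$, so $q^h-1$ is invertible modulo $m$.

Let $r_0,\ldots,r_{N-1}$ be distinct modulo $m$. We claim that, for some integer $u$, the $eN$ residues $q^h(u+r_i)$ with $0\leq h<e$ and $0\leq i<N$ are distinct. Since $q^e\equiv1\pmod m$, a coincidence implies that $q^h(u+r_i)\equiv u+r_j$ for some $i,j$ and some $0<h<e$. Each triple $(h,i,j)$ excludes exactly one residue $u$. As $(e-1)N^2<m$, the claim follows.

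Apply the claim to $r_i=i$ to obtain $u$, and to $r_i=i(i+1)/2$ to obtain $u'$. In both cases the $r_i$ are distinct integers in $[0,m)$. The elements $\beta_u,\ldots,\beta_{u+N-1}$ lie in distinct conjugacy classes of size $e$, and each generates $\mathbb F_{q^e}$. At $\beta_{u+i}$, for $0\leq i<N$, let the eigenspaces of $C$ and $C'$ be spanned by
\[
\big(1,\ \xi^{u'+i(i+1)/2}\big)^\top\qquad\text{and}\qquad\big(1,\ \xi^{u+i}\big)^\top,
\]
respectively. At the remaining conjugacy classes, let the eigenspaces be zero. Both codes have dimension $2m-eN$.

By the choice of $u$ and $u'$, each code has $eN$ distinct one-dimensional eigenspaces, each spanned by a vector $(1,\gamma)^\top$ with $\gamma\notin\Fq$. If $P$ is empty or consists of a single eigenvalue, then $\dim\V_P=2-|P|$ and $\CC_P=\{\mathbf 0\}$. For every other $P$, we have $\V_P=\{\mathbf 0\}$ and $\CC_P=\Fq^2$. The constituents are $[2,1,2]$ codes at the eigenvalues and full spaces elsewhere. This proves part i. Part ii holds because $(x,-\alpha)\in C'$.

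For part iii, take $A=\diag(1,\alpha^{-1}\xi^{1-u}x)$, $U=I_2$ and $Y_u=(1,\xi^{u'})^\top$. Then $A(\beta_{u+i})=\diag(1,\xi^{i+1})$, so $J=\{u,\ldots,u+N-1\}$ is an index set for $C$. As in the proof of Corollary \ref{diag}, we have $\E(S)=\{\mathbf 0\}$ and $\kappa_1\geq1$. The threshold with $r=1$ satisfies $N-\delta_1+1\leq\delta_1^2/4$, that is, $\delta_1\geq2\sqrt{N+2}-2$. The second inequality follows from $N+2>\sqrt{m/e}$ and $m\geq2^e-1$.

Finally, a bound that depends only on the data in part i takes the same value on $C$ and $C'$, and this value is at most $d(C')$.
\end{proof}

\end{document}
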